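\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}
\newtheorem{lemma}{Lemma}

\title{The Singular Fluctuation:\\ Its Geometry and Its Value for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curves of a singular regression model are governed by the real log
canonical threshold $\lambda$ and the singular fluctuation $\nu$. Watanabe left
open how $\nu$ is related to singularity theory. We answer this question. The
number $\nu$ is a metric invariant of a canonical measure on the tangent cone of
the model. It is not determined by the Kullback--Leibler function and the prior,
and we find the exact set of possible pairs $(\lambda,\nu)$. For polynomial
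models, we bound $\nu$ in terms of $\lambda$, the dimension, and the logarithm of
the multiplicity of the singularity. We then turn to three-layer neural
networks. For one input and zero true function, we obtain $\nu$ exactly for every
width and temperature. For all input and output dimensions and every fixed true
network, we prove that $\nu/\lambda\to1$ as the width grows, uniformly in the
temperature. Hence the WAIC penalty of a single large sample estimates the real
log canonical threshold of a wide network with vanishing relative error.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^M$ with density $q(x)$, and let $Y\in\R^N$ be
the sum of $r_0(X)$ and independent normal noise of covariance $\sigma^2I$. We
observe $n$ independent copies $(X_i,Y_i)$ and fit a model $r(x,w)$, where
$w\in W\subset\R^d$ has prior density $\varphi$. For $\beta>0$, let $E_w$ be the
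average with respect to the density proportional to
\[
\exp\Bigl(-\frac\beta2\sum_{i=1}^n|Y_i-r(X_i,w)|^2\Bigr)\varphi(w),
\]
and put $\hat r(x)=E_w[r(x,w)]$. The generalization error, the training error and
the functional variance are
\[
G=\tfrac12E_{X,Y}|Y-\hat r(X)|^2,\qquad
T=\frac1{2n}\sum_i|Y_i-\hat r(X_i)|^2,
\]
\[
V=\sum_iE_w|r(X_i,w)-\hat r(X_i)|^2 .
\]
For analytic models that contain $r_0$, Watanabe \cite{W10} proved that
$\beta E[V]\to2\nu$ and
\begin{equation}\label{eq:GT}
\begin{aligned}
n\bigl(E[G]-N\sigma^2/2\bigr)&\to(\lambda-\nu)/\beta+\nu\sigma^2,\\
n\bigl(E[T]-N\sigma^2/2\bigr)&\to(\lambda-\nu)/\beta-\nu\sigma^2 .
\end{aligned}
\end{equation}
Here $\lambda$ is the real log canonical threshold, and $\nu$ is called the
singular fluctuation. The quantity $\beta V$ plays the role of the number of
parameters in the information criterion WAIC \cite{WAIC}. In a regular model
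$\lambda=\nu=d/2$.

The threshold $\lambda$ is a classical invariant of singularities and has been
computed for many models. The relation of $\nu$ to singularity theory was stated
as unknown in \cite{W10}. Yamada and Watanabe \cite{YW} found a class of singular
models with $\nu=\lambda$. Limiting errors or penalties have been calculated for
special models \cite{WA,Res}, and \cite{Plummer} gives a thermodynamic
interpretation of quantities of this kind. For three-layer networks, $\lambda$ is
known when $M=1$ \cite{AW,AN}, and there are upper bounds for general $M$
\cite{W01,W26,Kur}. We know of no earlier determination of $\nu$ for nonlinear
networks of general width.

In this paper we describe the geometric object that $\nu$ measures, determine
what $\lambda$ and the multiplicity imply about $\nu$, and evaluate $\nu$ for
neural networks. Tangent cones have long been used for maximum likelihood at
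singular points \cite{Chernoff,Fukumizu,Drton}. In the Bayesian problem the cone
also carries a measure, which is a tangent measure of the prior in the spirit of
Preiss \cite{Preiss}.

\vskip3mm\noindent
{\bf Example.} The example of \cite{W10} is $r(x,w)=a\sin(bx)+c\sin(dx)$ with
$r_0=0$ and $|w|\le1$. Take the uniform prior and any compactly supported $q$, and
put $\gamma=\beta\sigma^2$. Theorem \ref{th:one} gives $\lambda=2/3$ and
\[
\nu=\frac12+\frac16\,E\Bigl[Z^2\,
\frac{{}_1F_1(7/6;3/2;\gamma Z^2/2)}{{}_1F_1(1/6;1/2;\gamma Z^2/2)}\Bigr],
\]
where $Z$ is standard normal and ${}_1F_1$ is Kummer's function. This increases
from $2/3$ to $1$ as $\gamma$ goes from $0$ to $\infty$.

\section{Main Results}

Let $\HH=L^2(q;\R^N)$, with inner product $(\;,\;)$ and norm $\|\;\|$. Put
\[
f(w)=r(\cdot,w)-r_0,\qquad K(w)=\tfrac12\|f(w)\|^2,\qquad \gamma=\beta\sigma^2 .
\]
Thus $K/\sigma^2$ is the Kullback--Leibler function, and $\gamma=1$ is Bayes
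estimation. Let $P_n$ be the probability distribution on $W$ proportional to
$e^{-nK}\varphi$. We write $x_+=\max(x,0)$.

\vskip3mm\noindent
{\bf Basic Assumptions.} We always work in the setting of \cite{W10}.\\
(A1) $W$ is compact, has interior points, and is given by finitely many analytic
inequalities. The prior is the product of a nonnegative analytic function and a
positive smooth function.\\
(A2) Near $W$, the map $f$ is analytic with values in $L^{12}(q)$.\\
(A3) $f$ has a zero in the support of the prior, and does not vanish identically
on any open set.

\begin{lemma}\label{lem:tangent}
The law of $\sqrt n f(w)$ under $P_n$ converges weakly to a probability measure
$\mu$ on $\HH$. It is the law of $R\omega$, where $R^2$ is chi-square with
$2\lambda$ degrees of freedom and $\omega$ is an independent random unit vector.
The law $\rho$ of $\omega$ has compact support $\Sigma$. The centered Gaussian
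process $\xi$ on $\Sigma$ with covariance $(\omega,\omega')$ has a continuous
version.
\end{lemma}

\begin{defn}
We call $\mu$ the tangent distribution, and we set $\xi(R\omega)=R\,\xi(\omega)$.
We say that $\mu$ is flat if it is the standard normal distribution on a linear
subspace, which then has dimension $2\lambda$.
\end{defn}

\begin{theorem}\label{th:geo}
The singular fluctuation is the function of $\gamma$ given by
\begin{equation}\label{eq:nu}
\nu(\gamma)=\frac{d}{d\gamma}E\log\int e^{\sqrt\gamma\,\xi(y)}\mu(dy).
\end{equation}
Its limits at the two ends are
\[
\nu(0)=\lambda-\frac12\Bigl\|\int y\,\mu(dy)\Bigr\|^2,\qquad
\nu(\infty)=\frac12E\bigl(\max_\Sigma\xi\bigr)_+^2 .
\]
For any given $\gamma$, the functional variance $V$ converges in probability to a
constant if and only if $\mu$ is flat. In that case $\nu\equiv\lambda$.
\end{theorem}

Formula (\ref{eq:nu}) restates Watanabe's expression without a resolution map, and
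is an analogue of the identity of \cite{GSV}. The number $2\nu(\infty)$ is the
statistical dimension \cite{ALMT} of the cone over $\Sigma$.

Let $Z$ be standard normal and $R$ as above. Define $F(s)=Ee^{sR}$,
$\psi(s)=sF'(s)/F(s)$, and
\[
\nu_-=\frac{E\,\psi(\sqrt\gamma Z)}{2\gamma},\qquad
\nu_+=\begin{cases}\lambda/(1-\gamma)&(\gamma<1),\\ \infty&(\gamma\ge1).\end{cases}
\]
These two numbers depend only on $\lambda$ and $\gamma$.

\begin{theorem}\label{th:range}
Every model satisfies $\nu_-\le\nu(\gamma)<\nu_+$, with equality on the left if
and only if $\Sigma$ is a point. Conversely, for every rational $\lambda>0$ there
is one triple $(W,\varphi,K)$ with threshold $\lambda$ such that, for every
$\gamma$, each number in $[\nu_-,\nu_+)$ is the singular fluctuation of a model
with this triple.
\end{theorem}

So, although $\nu$ is independent of the resolution, no invariant of
$(K,\varphi)$ determines it, or even bounds it from above when $\gamma\ge1$. The
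singularity that does bound $\nu$ is that of the image of the model.

\begin{theorem}\label{th:mult}
Every model satisfies $\nu(\gamma)\le\lambda+\nu(\infty)$. Suppose that $r(x,w)$
is a polynomial in $w$. Let $\mathcal X$ be the Zariski closure of
$\{r(\cdot,w);w\in\C^d\}$, let $d_0\le d$ be its dimension, and let $\delta$ be
its multiplicity at $r_0$. Then
\[
2\nu(\infty)\le Q+\sqrt{Q(Q-d_0)},\qquad
Q=\bigl(\sqrt{d_0}+\sqrt{\log\delta}\,\bigr)^2 .
\]
Equality holds for regular models. For $d_0=1$ and $\delta\to\infty$ there are
models for which the ratio of the two sides tends to one.
\end{theorem}

The next condition covers analytic networks of any depth with a linear output
layer, when $r_0=0$.

\vskip2mm\noindent
(A4) $w=(a,u)$ with $a\in\R^p$, and $f(a,u)$ is linear in $a$. For each $u$, the
prior density, extended by zero outside $W$, is a nonincreasing function of $|a|$.

\begin{theorem}\label{th:lin}
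Assume (A4). Then $\nu(0)=\lambda$, and $\nu(\gamma)$ is strictly increasing
unless $\mu$ is flat. Moreover,
\begin{equation}\label{eq:L1}
\lim_{n\to\infty}E\bigl|\beta V/2-\lambda\bigr|=\nu(\gamma)-\lambda .
\end{equation}
\end{theorem}

The first limit in (\ref{eq:GT}) equals
$\sigma^2\{\lambda+(1-1/\gamma)(\nu-\lambda)\}$. Under (A4), every $\gamma>1$ is
therefore strictly worse than Bayes estimation, unless $\mu$ is flat.

Finally we consider three-layer networks.

\vskip2mm\noindent
(A5) $r(x,w)=\sum_{i=1}^Ha_i\tau(b_i\cdot x)$, where $a_i\in\R^N$ and
$b_i\in\R^M$. The function $\tau$ is odd and analytic on $\R$, and all its Taylor
coefficients of odd order at $0$ are nonzero, as for $\tanh$ and $\sin$. The
support of $q$ is compact, $W=\{|w|\le B\}$, and $\varphi$ is a positive
nonincreasing function of $|w|$. The true function is
$r_0=\sum_{i=1}^{H_0}a_i^*\tau(b_i^*\cdot x)$, where $0\le H_0\le H$,
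$a_i^*\ne0$, $b_i^*\ne0$, $b_i^*\ne\pm b_j^*$ for $i\ne j$, and
$|(a^*,b^*)|<B$.

\begin{theorem}\label{th:one}
Assume (A5) with $M=1$ and $r_0=0$. Define the integer $k\ge0$ by
$Nk^2<H\le N(k+1)^2$, and put $\theta=(H-Nk^2)/(2k+1)$. Then
$\lambda=(Nk+\theta)/2$ and
\[
\nu(\gamma)=\frac{Nk}2+\frac{\theta}{2N}\,E\Bigl[\chi\,
\frac{{}_1F_1(\theta/2+1;N/2+1;\gamma\chi/2)}{{}_1F_1(\theta/2;N/2;\gamma\chi/2)}\Bigr],
\]
where $\chi$ is chi-square with $N$ degrees of freedom.
\end{theorem}

The value of $\lambda$ here is known \cite{AW,AN}. The new statement is the value
of $\nu$.

\begin{theorem}\label{th:wide}
Assume (A5), with $M,N,q,\tau,B$ and $r_0$ fixed. As $H\to\infty$, uniformly in
$\gamma\in(0,\infty)$,
\[
\nu(\gamma)\sim\lambda\sim
\frac{N}{4\,M!}\Bigl(\frac{2(M+1)!\,H}{N}\Bigr)^{M/(M+1)},
\qquad
\lim_{n\to\infty}E\Bigl|\frac{\beta V}{2\lambda}-1\Bigr|\longrightarrow0 .
\]
\end{theorem}

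By (\ref{eq:GT}), at each temperature a wide network has, to leading order, the
learning curves of a regular model with $2\lambda$ parameters. This number is
$o(d)$, and it can be read from one sample. An upper bound for $\lambda$ of this
order when $r_0=0$ is due to Watanabe \cite{W01,W26}.

\section{Preparation of Proof}

We use the following results of \cite[Sections 4--6 and Appendix]{W10}; see also
\cite{Book}. We write them in the variable $R^2=2\beta t$.

\vskip2mm\noindent
(F1) $z(n)=\int e^{-nK}\varphi\,dw\sim c\,n^{-\lambda}(\log n)^{m-1}$. The prior
on a neighborhood of $\{K=0\}$ lifts to a finite union $U$ of closed cubes. On $U$
we have $f=\sqrt{2K}\,\omega(u)$, where $\omega(u)$ is an analytic unit vector in
$\HH$. Under the lift of $P_n$, the pair $(\sqrt{2nK},u)$ converges in law to an
independent pair $(R,u)$, where $R^2$ is chi-square with $2\lambda$ degrees of
freedom.

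\vskip2mm\noindent
(F2) Let $\langle\;\rangle$ be the average over $y=R\,\omega(u)$ when this limit
law is reweighted by $e^{\sqrt\gamma\xi(y)}$ and normalized. Then $\beta V$ is
uniformly integrable and converges in law to
$v=\langle\|y\|^2\rangle-\|\langle y\rangle\|^2$. In particular $E[v]=2\nu$.

\vskip2mm\noindent
Integration by parts in $R$, and Gaussian integration by parts, give as in
\cite{W10}
\begin{equation}\label{eq:ibp}
\langle\|y\|^2\rangle=2\lambda+\sqrt\gamma\,\langle\xi(y)\rangle,\qquad
\sqrt\gamma\,E\langle\xi(y)\rangle=2\gamma\nu .
\end{equation}
Integrating out $R$, we obtain
\begin{equation}\label{eq:psi}
2\gamma\nu=E\,\frac{\int(\psi F)(\sqrt\gamma\xi(\omega))\,\rho(d\omega)}
{\int F(\sqrt\gamma\xi(\omega))\,\rho(d\omega)} .
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi$ is strictly increasing on $\R$, and
$-2\lambda\le\psi(s)\le s^2+2\lambda$. As $s\to+\infty$, $\psi(s)\sim s^2$ and
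$\log F(s)\sim s^2/2$.
\end{lemma}
\begin{proof}
For $s>0$, $F'/F$ is positive and increasing. For $s<0$, $-\psi(s)$ is the mean
of the density proportional to $t^{2\lambda-1}e^{-t-t^2/(2s^2)}$ on $t>0$, and
this mean increases with $|s|$. Next, $F''=2\lambda F+sF'$ gives
$(F'/F)^2\le F''/F=2\lambda+\psi$. Hence $\psi\ge-2\lambda$ and
$\psi^2\le s^2(2\lambda+\psi)$, which implies the upper bound. The last statement
follows from Laplace's method.
\end{proof}

For $h\in\HH$ put $\Phi(h)=\log\int e^{(h,y)}\mu(dy)$. The moments
$\langle\;\rangle$ are continuous functions of $\xi\in C(\Sigma)$, and the support
of the law of $\xi$ contains every function $(h,\cdot)$. Therefore
\begin{equation}\label{eq:supp}
v=c\ \text{a.s.}\ \Rightarrow\ \Delta\Phi\equiv c,\qquad
\langle y\rangle=0\ \text{a.s.}\ \Rightarrow\ \nabla\Phi\equiv0 ,
\end{equation}
where $\Delta$ is the trace of the Hessian.

\begin{lemma}\label{lem:flat}
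If $\Delta\Phi$ is constant, in particular if $\mu$ is Gaussian, then $\mu$ is
flat.
\end{lemma}
\begin{proof}
The first identity in (\ref{eq:ibp}) reads
\begin{equation}\label{eq:pde}
\Delta\Phi+\|\nabla\Phi\|^2-(h,\nabla\Phi)=2\lambda .
\end{equation}
The derivatives of $\Phi$ are cumulants, and $\|y\|$ has all exponential moments,
so the traces below converge and can be differentiated termwise. Applying $\Delta$
to (\ref{eq:pde}) gives $\|\nabla^2\Phi\|_{HS}^2=\Delta\Phi$. Applying $\Delta$
again gives $\|\nabla^3\Phi\|_{HS}^2=0$. Thus $\mu$ is Gaussian, with some mean
$y_0$ and covariance $S$. Substituting $\nabla\Phi=y_0+Sh$ in (\ref{eq:pde}) gives
$S^2=S$ and $(2S-I)y_0=0$. So $S$ is a projection and $y_0=0$.
\end{proof}

\section{Algebraic Cones}

The first step of the next proof is the tube method for complex submanifolds
\cite{Gray}. The second step passes from complex to real noise. It is related in
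spirit to Klartag's lower bounds for tubes around complex-analytic sets
\cite{Klartag}. For facts on tangent cones, degrees and volumes, see
\cite{Chirka}.

\begin{lemma}\label{lem:cone}
Let $\mathcal C\subset\C^D$ be an algebraic cone of pure dimension $d_0\ge1$ and
degree at most $\delta$. Put
$\Psi(\zeta)=\sup_{y\in\mathcal C}\{\mathrm{Re}(\zeta,y)-|y|^2/2\}$. If $\xi$ is
standard normal in $\R^D$, then $2E\Psi(\xi)\le Q+\sqrt{Q(Q-d_0)}$.
\end{lemma}
\begin{proof}
The function $\Psi$ is convex and homogeneous of degree two on $\R^{2D}$. For
almost every $\zeta$ the nearest point $y\in\mathcal C$ is unique, and then
$\nabla\Psi=y$ and $\Psi=|y|^2/2$. The tangent cone of $\mathcal C$ at $y$ is a
complex cone of dimension $d_0$, so $\zeta-y$ is orthogonal to it. Hence the
points $\zeta$ with a singular nearest point form a semialgebraic set of real
dimension at most $(2d_0-2)+(2D-2d_0)$, which is null.

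At a regular point $y$, let $\Pi$ be the projection on the tangent space and let
$J$ be the shape operator for the normal vector $\zeta-y$. Complex submanifolds
are minimal, so $\tr J=0$. Since $y$ is nearest, $I-J\ge0$. By Sard's theorem
$I-J$ is invertible for almost every $\zeta$, and there
$\nabla^2\Psi=(I-J)^{-1}\Pi$.

{\it Step 1.} Let $\zeta$ be standard normal in $\R^{2D}$. The Jacobian of the
normal map is $\det(I-J)$, which is at most $1$ by the inequality of arithmetic
and geometric means. Also $|\zeta|^2=|y|^2+|\zeta-y|^2$. The volume of
$\mathcal C$ in a ball about $0$ is at most $\delta$ times that of $\C^{d_0}$.
Therefore, for $0<t<1$,
\[
Ee^{t\Psi(\zeta)}\le(2\pi)^{-d_0}\int_{\mathcal C}e^{-(1-t)|y|^2/2}dy
\le\delta(1-t)^{-d_0}.
\]
Jensen's inequality gives
$E\Psi(\zeta)\le\inf_t\{t^{-1}\log\delta+d_0/(1-t)\}=Q$.

{\it Step 2.} For $s>0$, let $\Theta$ multiply real parts by $\sinh s$ and
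imaginary parts by $\cosh s$. As $\Pi$ commutes with multiplication by $i$, we
have $\tr(\Theta\Pi)=d_0e^s$. By the Cauchy--Schwarz inequality,
\[
d_0^2e^{2s}\le\tr(\Theta^2\nabla^2\Psi)\,\tr(I-J)=2d_0\tr(\Theta^2\nabla^2\Psi)
\]
almost everywhere. The distributional Hessian of a convex function dominates its
pointwise Hessian. Hence
$\frac{d}{dt}E\Psi(\xi+\sqrt t\,\Theta\zeta)\ge d_0e^{2s}/4$, for $\xi$ and
$\zeta$ independent. Since $\xi+\Theta\zeta$ has the law of $(\cosh s)\zeta$,
\[
E\Psi(\xi)\le Q\cosh^2s-\frac{d_0e^{2s}}4
=\frac Q2+\frac{(Q-d_0)e^{2s}+Qe^{-2s}}4 .
\]
Taking the infimum over $s$ proves the lemma.
\end{proof}

\section{Distributions of Gaussian Type}

\begin{defn}
A tangent distribution is of Gaussian type if $\mu=\int\mathcal N(0,S)\,\Omega(dS)$,
where $\Omega$ is a probability measure on operators of bounded rank with
$0\le S\le I$.
\end{defn}

\begin{lemma}\label{lem:type}
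Under (A4), $\mu$ is of Gaussian type.
\end{lemma}
\begin{proof}
A nonincreasing radial density is a mixture of uniform densities on balls. So,
under the prior, $a=\varrho a_0$, where $a_0$ is uniform on the unit ball and
independent of $(\varrho,u)$. Let $\Gamma>0$ be independent of these, with
$\Gamma^2$ chi-square with $p+2$ degrees of freedom. Then $\Gamma a_0$ is standard
normal.

Let $\mu_n$ be the law in Lemma \ref{lem:tangent}, for real $n>0$. Let
$\tilde\mu_n$ be the law of $y=\sqrt n\,\Gamma f(w)$ under the prior, reweighted
by $e^{-\|y\|^2/2}$ and normalized. Then
\[
\tilde\mu_n=E[z(n\Gamma^2)\mu_{n\Gamma^2}]\big/E[z(n\Gamma^2)] .
\]
By (F1), $z(ns^2)/z(n)\to s^{-2\lambda}$. Rescaling $a$ shows that this ratio is
at most $\max(1,s^{-p})$. Since $E\Gamma^{-p}<\infty$, dominated convergence gives
$\tilde\mu_n\to\mu$.

Given $(\varrho,u)$, the vector $y$ is centered normal with a covariance $C$ of
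rank at most $p$. Reweighting changes $C$ into $S=C(I+C)^{-1}$. Hence
$\tilde\mu_n=\int\mathcal N(0,S)\,\Omega_n(dS)$. A sequence of random probability
measures is tight if its sequence of means is tight
\cite[Proposition 2.2]{Sznitman}. The set of laws $\mathcal N(0,S)$ with
$0\le S\le I$ and rank at most $p$ is weakly closed. We take for $\Omega$ any
limit point of $\Omega_n$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $\mu$ is of Gaussian type, then all conclusions of Theorem \ref{th:lin} hold.
\end{lemma}
\begin{proof}
The measure $\mu$ is centered, so $\nu(0)=\lambda$ by Theorem \ref{th:geo}, whose
proof does not use this section. Regard $\xi$ as white noise on $\HH$, and put
$Q_S=(S\xi,\xi)$. By (\ref{eq:nu}),
\[
\nu(\gamma)=\frac d{d\gamma}E\log\int e^{\gamma Q_S/2}\,\Omega(dS).
\]
The logarithm is convex in $\gamma$, and strictly so unless $Q_S$ is
$\Omega$-almost everywhere constant. Since
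$E(Q_S-Q_{S'})^2\ge2\|S-S'\|_{HS}^2$, the function $\nu$ is strictly increasing
unless $\Omega$ is a point mass. In that case $\mu$ is flat by Lemma
\ref{lem:flat}.

Under $\langle\;\rangle$ and given $S$, the mean of $y$ is $\sqrt\gamma S\xi$.
Since $S^2\le S$,
\[
\|\langle y\rangle\|^2\le\gamma\langle\|S\xi\|^2\rangle\le\gamma\langle Q_S\rangle
=\sqrt\gamma\,\langle\xi(y)\rangle .
\]
So $v\ge2\lambda$ almost surely by (\ref{eq:ibp}), and (F2) gives (\ref{eq:L1}).
\end{proof}

\section{Concentration of Hidden Units}

In this section we assume (A5). Constants in $\lesssim$ and $\asymp$ may depend
on the number of units, but not on $\epsilon$ or on the parameter. Let
$D\ge2(H+H_0)$ be an integer.

\begin{lemma}\label{lem:norm}
For at most $H+H_0$ units with $|b_i|\le B$, put
$\Lambda=\sum_ia_i(\delta_{b_i}-\delta_{-b_i})$. Let $\|\Lambda\|_*$ be its norm
as a functional on the $C^D$ functions on $\{|b|\le B\}$. Then
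\[
\Bigl\|\sum_ia_i\tau(b_i\cdot x)\Bigr\|\asymp\|\Lambda\|_*\asymp
\max_{|\alpha|\le D}|\Lambda(b^\alpha)| .
\]
\end{lemma}
\begin{proof}
Kergin interpolation \cite{Kergin} matches a function at the points $\pm b_i$ by
a polynomial of degree at most $D$. Its coefficients are bounded by a constant
times the $C^D$ norm, uniformly in the points. This gives the second relation.

In the first relation, $\lesssim$ is clear. If $\gtrsim$ failed, a normalized
sequence $\Lambda$ would have a weak limit that annihilates
$b\mapsto\tau(b\cdot x)$ for $q$-almost every $x$, hence for all $x$ by
analyticity. Expanding at $x=0$ shows that all its odd moments vanish, and its
even moments vanish by symmetry. This contradicts the second relation.
\end{proof}

Let $P:\R^M\to\R^N$ be a random odd polynomial of degree at most $D$, with
independent coefficients uniform on $[-1,1]$. Put
$A=\{b;\,|b|\le B,\ |P(b)|\le\epsilon\}$, and let $|A|$ be its volume.

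\begin{lemma}\label{lem:dual}
Let $j\le H$, let $U_1,\dots,U_j$ be Borel subsets of $\{|b|\le B\}$, and let
$r_*$ be a sum of some of the true units. The set of parameters with
\[
|a_i|\le B,\qquad b_i\in U_i,\qquad
\Bigl\|\sum_{i\le j}a_i\tau(b_i\cdot x)-r_*\Bigr\|\le\epsilon
\]
has volume $\lesssim E\prod_{i\le j}|A\cap U_i|$. If $r_*=0$, then $\asymp$ holds.
\end{lemma}
\begin{proof}
Fix $b_1,\dots,b_j$, and let $s_l$ be the singular values of the matrix
$(b_i^\alpha)$, where $|\alpha|\le D$ is odd. When $r_*=0$, Lemma \ref{lem:norm}
shows that the volume in $a$ is $\asymp\prod_l\min(1,\epsilon/s_l)^N$. For general
$r_*$, taking differences gives the same upper bound. The probability that all
$b_i$ lie in $A$ is the corresponding volume for the transposed matrix, which has
the same singular values. Now integrate over $b_1,\dots,b_j$.
\end{proof}

In particular, $E|A\cap U|^j$ does not depend on $D$, up to constants. By
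resolution of singularities, $E|A|^j=\epsilon^{g(j)+o(1)}$, where $g(j)>0$ is
twice the threshold of $j$ units with zero true function. H\"older's inequality
shows that
\begin{equation}\label{eq:conc}
g(j)/j\ \text{is nonincreasing in }j .
\end{equation}
If each coefficient $P_\alpha$ is at most a small multiple of
$\epsilon^{1-|\alpha|x}$, then $A$ contains a ball of radius $\asymp\epsilon^x$.
This gives a bound of the type in \cite{W01}:
\begin{equation}\label{eq:up}
g(j)\le jMx+N\sum_{|\alpha|\ \mathrm{odd}}(1-|\alpha|x)_+\qquad(x>0).
\end{equation}
Put
\[
L_j=\Bigl(\frac{2(M+1)!\,j}{N}\Bigr)^{1/(M+1)},\qquad
g^*(j)=\frac{NL_j^M}{2\,M!}=\frac{(M+1)j}{L_j}.
\]
The choice $x=1/L_j$ in (\ref{eq:up}) gives $g(j)\le(1+o(1))g^*(j)$ as
$j\to\infty$. The following estimate in the opposite direction is proved in the
Appendix.

\begin{lemma}\label{lem:far}
{\rm(a)} If $M=1$, then $g(j)=\min_{k\ge0}\{j+Nk(k+1)\}/(2k+1)$. Unless $j=N=1$,
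there is $g'>g(j)$ such that $E|A\cap\{|b|\ge c\}|^j\lesssim\epsilon^{g'}$ for
each fixed $c>0$.\\
{\rm(b)} For every $M$, $g(j)\sim g^*(j)$. For each $0<t<1$ there is $\eta>0$ such
that, for all large $j$,
\[
E\bigl|A\cap\{|b|\ge\epsilon^{t/L_j}\}\bigr|^j\lesssim\epsilon^{(1+\eta)g^*(j)} .
\]
\end{lemma}

For the regions $U$ in this lemma, H\"older's inequality gives
\begin{equation}\label{eq:one}
E\bigl[\,|A\cap U|\,|A|^{j-1}\bigr]\lesssim\epsilon^{g(j)+\eta'}
\end{equation}
for some $\eta'>0$. Thus, for zero true function, the parameters with even one
unit in $U$ are negligible by a power of $\epsilon$.

\begin{lemma}\label{lem:conc}
Let $0<t<1$ and let $h=H-H_0$ be sufficiently large. Put
$\epsilon=n^{-1/2}\log n$. Then $2\lambda=H_0(M+N)+g(h)$. With $P_n$-probability
tending to one, $H_0$ units are within $O(\epsilon)$ of the true units, up to
order and signs, and the other $h$ units satisfy $|b_i|\le\epsilon^{t/L_h}$.
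\end{lemma}
\begin{proof}
Fix a zero $w^*$ of $f$. Group the units into classes according to the value of
$\pm b_i$ at $w^*$. Applying Lemma \ref{lem:norm} with even cutoff functions, we
see that near $w^*$
\begin{equation}\label{eq:split}
\|f\|\asymp\sum_c\|f_c\| ,
\end{equation}
where $f_c$ is the output of class $c$ minus the true unit located there, if any.
Each true unit has a nonempty class. Let $j_c$ be the size of class $c$, reduced
by one if the class has a true unit, so that $\sum j_c=h$. Put $e_c=M+N$ if the
class has a true unit, and $e_c=0$ otherwise. Let $g_c$ be the local exponent of
$\epsilon$ in the volume of $\{\|f_c\|\le\epsilon\}$. By (\ref{eq:split}), the
local exponent for $f$ is $\sum g_c$. We claim that
\begin{equation}\label{eq:claim}
g_c\ge e_c+j_c\,g(h)/h ,
\end{equation}
with strict inequality if $j_c\ge1$ and the class is not at $b=0$.

For the class at $b=0$, this is (\ref{eq:conc}). If $j_c=0$, then $f_c$ is an
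immersion by Lemma \ref{lem:norm}, so $g_c=e_c$. Now consider a class away from
$0$ with $j_c=j\ge1$. By Lemmas \ref{lem:dual} and \ref{lem:far}(b), there is
$j_0$, independent of $h$, such that $g_c>g(j)+M+N$ for $j\ge j_0$. Together with
(\ref{eq:conc}) this gives the strict inequality.

For $1\le j<j_0$ it is enough to show $g_c-e_c\ge c_0>0$ with $c_0$ independent of
$h$, because $g(h)/h\to0$. If the class has no true unit, then $g_c\ge g(j)>0$. If
it has one, then some member has $a_i\ne0$, and $f_c$ is an immersion in
$(a_i,b_i)$. In suitable analytic coordinates, $\|f_c\|^2\asymp|u|^2+K'(u')$,
where $u\in\R^{M+N}$, $u'$ denotes the other $j$ units, and $K'\ge0$ is analytic.
For generic $u'$ we cannot have $f_c=0$, by Lemma \ref{lem:norm}. So
$K'\not\equiv0$ and $g_c>M+N$. Compactness gives a uniform $c_0$, and the claim
follows.

Consider the zeros at which $H_0$ units are the true ones and all others have
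$b_i=0$. By (\ref{eq:split}) and (\ref{eq:one}), a neighborhood of them has
exponent $H_0(M+N)+g(h)$. By (\ref{eq:claim}), every other zero has a larger
exponent. This gives $\lambda$. Finally $P_n(\|f\|>\epsilon)\to0$, so the last
statement follows from (\ref{eq:split}) and (\ref{eq:one}).
\end{proof}

\section{Proof of Main Theorems}

\subsection{Proof of Lemma \ref{lem:tangent}}
\begin{proof}
We have $\sqrt nf=\sqrt{2nK}\,\omega(u)$, so (F1) gives the convergence. The set
$\Sigma$ lies in a Lipschitz image of finitely many cubes. Hence it is compact, and
$\xi$ has a continuous version by Kolmogorov's criterion.
\end{proof}

\subsection{Proof of Theorem \ref{th:geo}}
\begin{proof}
The variable $\max_\Sigma|\xi|$ has all moments. So Lemma \ref{lem:psi} justifies
differentiating and taking limits under the expectation below. The derivative in
(\ref{eq:nu}) is $E\langle\xi(y)\rangle/(2\sqrt\gamma)$, which equals $\nu$ by
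(\ref{eq:ibp}). As $\gamma\to0$, $v$ tends to the variance of $\mu$, and
$\int\|y\|^2\mu(dy)=2\lambda$. This gives $\nu(0)$.

Let $\gamma\to\infty$ and put $\xi^*=\max_\Sigma\xi$. If $\xi^*>0$, the weight
$F(\sqrt\gamma\xi)$ in (\ref{eq:psi}) concentrates where $\xi$ is near $\xi^*$, so
the ratio divided by $\gamma$ tends to $(\xi^*)^2$. If $\xi^*\le0$, the ratio stays
in $[-2\lambda,0]$. This gives $\nu(\infty)$.

If $V$ tends to a constant, then $\mu$ is flat by (F2), (\ref{eq:supp}) and Lemma
\ref{lem:flat}. If $\mu$ is flat, reweighting only translates it, so
$v=2\lambda$.
\end{proof}

\subsection{Proof of Theorem \ref{th:range}}
\begin{proof}
Both $\psi$ and $F$ are strictly increasing. By Chebyshev's correlation
inequality, the ratio in (\ref{eq:psi}) is at least
$\int\psi(\sqrt\gamma\xi)\,d\rho$, with equality only if $\xi$ is constant on
$\Sigma$. This gives the lower bound and its equality case. By (\ref{eq:ibp}),
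\begin{equation}\label{eq:pos}
\tfrac12E\|\langle y\rangle\|^2=\lambda-(1-\gamma)\nu .
\end{equation}
The left side is positive by (\ref{eq:supp}), since $\mu$ is not the point mass
at $0$. This gives the upper bound.

For the converse, write $\lambda=p/(4k)$ with positive integers $p,k$. Let $q$ be
uniform on $[-1,1]$, and let $w=(u,t)$ be uniform on
$\{u\in\R^p;|u|\le1\}\times[0,1]$. Take $r_0=0$ and, for $L\ge0$,
\[
r(x,w)=|u|^{2k}\omega_{Lt}(x),\qquad \omega_s(x)=\cos(sx)+\sin(sx).
\]
Then $(\omega_s,\omega_{s'})=\sin(s-s')/(s-s')$. Hence $K=|u|^{4k}/2$ for every
$L$, its threshold is $\lambda$, and $\rho$ is the law of $\omega_{Lt}$. By
(\ref{eq:psi}), $\nu$ is continuous in $L$ and equals $\nu_-$ at $L=0$.

The process $\xi(\omega_s)$ is stationary, and it is ergodic because its
covariance tends to zero. Let $L\to\infty$. If $\gamma<1$, then
$EF(\sqrt\gamma Z)=(1-\gamma)^{-\lambda}$, and the ratio in (\ref{eq:psi}) tends
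almost surely to $2\gamma\lambda/(1-\gamma)$. If $\gamma\ge1$, then
$EF(\sqrt\gamma Z)=\infty$. The denominator diverges, while the contribution of
$\{\xi\le c\}$ to it stays bounded for each $c$. So the ratio tends to infinity.
In both cases Fatou's lemma gives $\liminf\nu\ge\nu_+$. The intermediate value
theorem finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:mult}}
\begin{proof}
On the support of $\mu$ we have $\xi(y)\le\xi^*_+\|y\|$. The Cauchy--Schwarz
inequality and (\ref{eq:ibp}) give
$\gamma\nu^2\le\nu(\infty)(\lambda+\gamma\nu)$. By (\ref{eq:pos}),
$\gamma\nu\ge\nu-\lambda$. If $\nu>\nu(\infty)$, these imply
\[
(\nu-\lambda)(\nu-\nu(\infty))\le\gamma\nu(\nu-\nu(\infty))\le\lambda\nu(\infty),
\]
so $\nu\le\lambda+\nu(\infty)$.

For a polynomial model, the support of $\mu$ consists of real points of the
tangent cone $\mathcal C$ of $\mathcal X$ at $r_0$. This cone has pure dimension
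$d_0$ and degree at most $\delta$. In orthonormal coordinates we have
$\frac12(\xi^*_+)^2\le\Psi(\xi)$, so Lemma \ref{lem:cone} gives the bound. For a
regular model, $\delta=1$ and both sides equal $d$.

For sharpness, let $e_1,\dots,e_\delta$ be bounded orthonormal functions, and let
$\ell_j$ be the Lagrange basis polynomials for the nodes $1,\dots,\delta$. Take
$r_0=0$, the uniform prior on $[0,\delta+1]$, and
\[
r(x,w)=\prod_{i=1}^\delta(w-i)\sum_{j=1}^\delta\ell_j(w)e_j(x).
\]
The curve $\mathcal X$ has exactly $\delta$ branches at $0$, all smooth, with
tangents $e_j$. So its multiplicity is $\delta$ and $\Sigma=\{\pm e_j\}$. Hence
$2\nu(\infty)=E\max_j\xi(e_j)^2\sim2\log\delta$, which matches the bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:lin}}
\begin{proof}
Combine Lemmas \ref{lem:type} and \ref{lem:mono}.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}
\begin{proof}
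By Lemma \ref{lem:far}(a) and (\ref{eq:one}), $2\lambda=g(H)=Nk+\theta$, and
$P_n$ concentrates at $b=0$. When $H=N=1$, both facts follow instead from
$K\asymp a^2b^2$. Condition (A4) holds, so the measure $\Omega$ of Lemma
\ref{lem:type} is carried by limits of the operators $S$ along sequences with
$b\to0$. We determine these limits.

Order the units so that each $d_l=b_l\prod_{i<l}(b_l^2-b_i^2)$ in turn has the
largest possible absolute value. Then $|d_{l+1}/d_l|\le\max_ib_i^2\to0$. Newton
interpolation of $\tau(bx)/b$ in the variable $b^2$ gives
\[
\sum_ia_i\tau(b_ix)=\sum_{l=1}^Hd_l\,(\mathsf Ua)_l\,\phi_l(x).
\]
Here $\mathsf U$ is unit triangular with entries in $[-1,1]$, and $\phi_l$ tends
to a nonzero multiple of $x^{2l-1}$. Along a subsequence, $\mathsf U$ converges
and there is an index $k'$ with the following property: $\sqrt n\varrho|d_l|$
diverges for $l\le k'$, converges for $l=k'+1$, and tends to zero for $l>k'+1$.

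Let $\Pi_l$ be the projection on the space $\mathcal V_l$ of $\R^N$-valued odd
polynomials of degree at most $2l-1$. Up to normalization, the normal law of $y$
before reweighting tends to Lebesgue measure on $\mathcal V_{k'}$ times an
isotropic normal law for the coefficient of $x^{2k'+1}$. Hence every limit has
the form
\[
S=\Pi_{k'}+s(\Pi_{k'+1}-\Pi_{k'}),\qquad 0\le s\le1 .
\]
It follows that, on each set $\mathcal V_{l+1}\setminus\mathcal V_l$, the measure
$e^{\|y\|^2/2}\mu(dy)$ has a density which is a nonincreasing function of
$\|y'\|$ alone, where $y'=(\Pi_{l+1}-\Pi_l)y$. By Lemma \ref{lem:tangent} this
measure is homogeneous of degree $2\lambda$. So the density is a multiple of
$\|y'\|^{2\lambda-Nl-N}$. If the multiple is nonzero, integrability and
monotonicity force $0<2\lambda-Nl\le N$, that is, $l=k$.

Thus $\mu$ is the product of the standard normal law on $\mathcal V_k$ and the law
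proportional to $|y'|^{\theta-N}e^{-|y'|^2/2}$ on $\R^N$. Expanding in moments, we
find that the Laplace transform of the latter at $z\in\R^N$ is
${}_1F_1(\theta/2;N/2;|z|^2/2)$. Formula (\ref{eq:nu}) now gives the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:wide}}
\begin{proof}
Fix $0<t<1$, and take $h=H-H_0$ and $\epsilon$ as in Lemma \ref{lem:conc}. That
lemma and Lemma \ref{lem:far}(b) give $2\lambda\sim g^*(h)\sim g^*(H)$.

We first show that $\mu$ is of Gaussian type. By symmetry we may assume that the
first $H_0$ units, with parameter $\vartheta$, are near the true value
$\vartheta_0$, and that the others, $(a',b')$, have $b'$ in a small ball. Write
\[
a'=(B^2-|\vartheta|^2-|b'|^2)^{1/2}a'',\qquad |a''|\le1 .
\]
Let $f_2(a'',b')$ be the output of the last $h$ units at $\vartheta=\vartheta_0$.
Let $J_0$ be the derivative at $\vartheta_0$ of the output of the first $H_0$
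units. It is injective by Lemma \ref{lem:norm}. Let $\Pi$ be the projection on its
range $\mathcal T$.

By (\ref{eq:split}), $\|f\|\asymp|\vartheta-\vartheta_0|+\|f_2\|$. Where this is
$O(\epsilon)$, we have
\[
f=J_0(\vartheta-\vartheta_0)+f_2+O(\epsilon^2),
\]
and the prior density in the new coordinates is $1+o(1)$ times its value at
$\vartheta_0$. Since $n\epsilon^3\to0$, we may drop the error term and integrate
over all $\vartheta\in\R^{H_0(M+N)}$. This shows that $\mu$ is the product of
$\mathcal N(0,\Pi)$ and the tangent distribution of the model $(I-\Pi)f_2$. That
model satisfies (A4), so $\mu$ is of Gaussian type by Lemma \ref{lem:type}.

Next, suppose that the last $h$ units have $|b_i|\le\epsilon^{t/L_h}$. The Taylor
remainder of $\sqrt nf_2$ after the terms of degree at most $L_h/t$ then tends to
zero. By Lemma \ref{lem:conc}, $\mu$ is therefore carried by the sum $\mathcal V$
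of $\mathcal T$ and the $\R^N$-valued odd polynomials of degree at most $L_h/t$.
Theorem \ref{th:geo} and Lemma \ref{lem:mono} give, for every $\gamma$,
\[
2\lambda\le2\nu(\gamma)\le2\nu(\infty)\le\dim\mathcal V=(t^{-M}+o(1))\,g^*(h).
\]
Letting $h\to\infty$ and then $t\to1$ proves $\nu(\gamma)\sim\lambda$ uniformly in
$\gamma$. The statement about $V$ follows from (\ref{eq:L1}).
\end{proof}

\section{Conclusion}

The two constants of singular regression are read from one object, the tangent
distribution. The threshold $\lambda$ fixes its radial part, while $\nu$ also
depends on its angular part. We found the exact relation between $\lambda$ and
$\nu$, and bounded $\nu$ through the multiplicity for polynomial models. For
three-layer networks we computed $\nu$ in the case of one input and zero true
function, and showed in general that the two constants agree to leading order at
large width. We have not obtained a closed form for $\nu$ at finite width when
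$M\ge2$, or a rate of convergence in Theorem \ref{th:wide}.

\section*{Appendix}

We prove Lemma \ref{lem:far}. After rescaling we may take $B=1$. Points of $A$
are written $z=(z_1,\dots,z_M)$. A region $\{|z|\ge\epsilon^{y_0}\}$ splits into
$O(|\log\epsilon|)$ pieces. After permuting coordinates and changing signs, each
piece has the form
\[
\epsilon^y/2\le z_1\le\epsilon^y,\qquad |z_l|\le z_1\ \ (l\ge2),
\]
where $0\le y\le y_0+o(1)$. Fix a piece, an integer $J$, and exponents $x_1\ge y$
and $x_2,\dots,x_M\ge0$. We may assume $D\ge(M+1)J$.

A tree is a family of real numbers
$u_{\alpha_1},u_{\alpha_1\alpha_2},\dots,u_{\alpha_1\cdots\alpha_M}$ with
$0\le\alpha_l<J$. Its leaves are the points
$z^{(\alpha)}=(u_{\alpha_1},u_{\alpha_1\alpha_2},\dots,u_{\alpha_1\cdots\alpha_M})$.
We call the tree separated if its leaves lie in the piece, and if any two numbers
of level $l$ that differ only in the last index are at least
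$\epsilon^{x_l}/(4J)$ apart. Put
\[
\ell(\alpha)=1-y-\alpha_1(x_1+y)-\sum_{l\ge2}\alpha_lx_l,\qquad
\Xi=\sum_{0\le\alpha_1,\dots,\alpha_M<J}\ell(\alpha)_+ .
\]

\begin{lemma}\label{lem:tree}
For a fixed separated tree, the probability that all its leaves lie in $A$ is
$\lesssim\epsilon^{N\Xi}$.
\end{lemma}
\begin{proof}
Consider the homogeneous polynomials
\[
\phi_\alpha(z)=z_1^{e}\prod_{i<\alpha_1}(z_1^2-u_i^2)\prod_{l=2}^M\prod_{i<\alpha_l}
\Bigl(z_l-\frac{u_{\alpha_1\cdots\alpha_{l-1}i}}{u_{\alpha_1}}\,z_1\Bigr),
\]
where $e\in\{0,1\}$ makes the degree odd. Their coefficients are bounded. We have
$\phi_\alpha(z^{(\alpha')})=0$ when $\alpha'$ precedes $\alpha$ lexicographically,
and $|\phi_\alpha(z^{(\alpha)})|\gtrsim\epsilon^{1-\ell(\alpha)}$. Keep the $k$
indices with $\ell(\alpha)>0$. By the Cauchy--Binet formula, the matrix of odd
monomials evaluated at these leaves has a $k\times k$ minor of size
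$\gtrsim\epsilon^{k-\Xi}$. So one coordinate of $P$ is at most $\epsilon$ in
absolute value at all of them with probability $\lesssim\epsilon^\Xi$. The $N$
coordinates are independent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}{\rm(b)}]
Let $t>0$, $\kappa>0$, $L=L_j$, $y_0=t/L$ and $J=\lceil L/\kappa\rceil$. Let $A'$
be the intersection of $A$ with a piece. The event $|A'|\le\epsilon$ contributes at
most $\epsilon^j$ to $E|A'|^j$. This is negligible, since $g^*(j)=o(j)$.

Suppose $|A'|>\epsilon$. Apply the dyadic pigeonhole principle to the lengths of
the sections of $A'$ in the direction $z_M$. Apply it again to the projection of
the retained part, in the direction $z_{M-1}$, and continue. We obtain dyadic
numbers $\epsilon^{x_l}\in[\epsilon^2,1]$ with $x_1\ge y$, and nonempty sets
$A_l\subset\R^l$ with $A_0=\R^0$ and $A_M\subset A'$, such that the section of
$A_l$ over each point of $A_{l-1}$ has length at least $\epsilon^{x_l}$, and
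\[
|A'|\lesssim|\log\epsilon|^M\epsilon^{|x|},\qquad |x|=x_1+\dots+x_M .
\]
Choosing nodes one at a time, we see that the separated trees with all leaves in
$A'$ have Lebesgue measure at least
$\prod_l(\epsilon^{x_l}/2)^{J^l}\gtrsim\epsilon^{J^M|x|}$. By Lemma \ref{lem:tree}
and Fubini's theorem, this measure has expectation $\lesssim\epsilon^{N\Xi}$. So
the exponents $x$ occur with probability $\lesssim\epsilon^{N\Xi-J^M|x|}$. Up to
powers of $|\log\epsilon|$, their contribution to $E|A'|^j$ is at most
\begin{equation}\label{eq:exp}
\epsilon^{(j-J^M)|x|+N\Xi}.
\end{equation}

Put $s_l=Lx_l+\kappa$. Replacing $x_l$ by $s_l/L$ decreases $\ell(\alpha)$, and
makes it nonpositive whenever some $\alpha_l\ge J$. Comparing the sum with an
integral, we get
\[
\Xi\ge\frac{(1-y)^{M+1}L^M}{(M+1)!\,(s_1+Ly)\,s_2\cdots s_M},\qquad
Ly\le\min(s_1,t+o(1)).
\]
Define
\[
\Upsilon(t)=\frac1{M+1}\inf_{s_1,\dots,s_M>0}\Bigl\{\sum_ls_l+
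\frac{2}{(s_1+\min(s_1,t))\,s_2\cdots s_M}\Bigr\}.
\]
As $j\to\infty$ we have $J^M=o(j)$ and $y\to0$. Since $j/L=g^*(j)/(M+1)$, the
exponent in (\ref{eq:exp}) is at least $(\Upsilon(t)-\kappa-o(1))g^*(j)$.

The infimum defining $\Upsilon(t)$ is attained. The expression in braces is at
least $\sum s_l+1/\prod s_l\ge M+1$. Equality requires both $s=(1,\dots,1)$ and
$t\ge1$. Hence $\Upsilon(t)>1$ for $t<1$, and a small $\kappa$ gives the second
assertion of (b).

For the first assertion take $t=2$, where $\Upsilon(t)\ge1$. The omitted ball
contributes $\lesssim\epsilon^{2Mj/L}\le\epsilon^{g^*(j)}$. Thus
$g(j)\ge(1-o(1))g^*(j)$, and (\ref{eq:up}) gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:far}{\rm(a)}]
Now $A'$ is a union of a bounded number of intervals. If $|A'|\asymp\epsilon^x$,
then $A'$ contains one of $O(\epsilon^{y-x})$ fixed intervals of length
$\asymp\epsilon^x$. Apply Lemma \ref{lem:tree} to equally spaced points of such an
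interval, with $J>8j$. Exponents above $2j$ may be ignored, since $g(j)\le j$ by
(\ref{eq:up}). If the restriction $\alpha_1<J$ changes $\Xi$, then
$\Xi\ge J/4>2j$. Otherwise the contribution to $E|A'|^j$ is
$\lesssim\epsilon^{\mathcal E(x,y)}$, where
\[
\mathcal E(x,y)=(j-1)x+y+N\sum_{l\ge0}\bigl(1-y-l(x+y)\bigr)_+ .
\]
This is nonincreasing in $y\in[0,1]$, and $\mathcal E(x,x)$ is the right side of
(\ref{eq:up}). Sets of length $\lesssim\epsilon$ contribute
$\lesssim\epsilon^j=\epsilon^{\mathcal E(1,1)}$. Since $y\le x$, it follows that
$g(j)=\min_{0<x\le1}\mathcal E(x,x)$. This function of $x$ is convex and piecewise
linear, with vertices $x=1/(2k+1)$, which gives the formula for $g(j)$.

On $\{|z|\ge c\}$ we have $y=o(1)$. For $x\le1$,
$\mathcal E(x,0)\ge\mathcal E(x,x)+N-x$. For $x\ge1$,
$\mathcal E(x,0)\ge j-1+N$. If $N=1$ and $j\ge2$, then $g(j)\le(j+2)/3<j$. Hence
$\min_x\mathcal E(x,0)>g(j)$ unless $j=N=1$.
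\end{proof}

\end{document}
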